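\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{Parity approach to random best shot games: forbidden magnetizations under a global interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the best shot game a player prefers to be active exactly when none of her neighbors is. Ramezanpour, Realpe-Gomez and Zecchina studied this game with uniform random payoffs and a coupling $h$ to the magnetization $m$. They showed that on large sparse graphs, for example with degrees between $2$ and a constant, there is with high probability no pure Nash equilibrium at a given point with $0<2hm<1$. Their proof eliminates local configurations one by one. We replace the case analysis by a single parity identity and obtain an explicit exponential bound, uniform on closed subintervals of this window. We also give short proofs of their deterministic restrictions on $m$. For fixed $h$ on random regular graphs of fixed degree at least three we exclude the whole open window, an extension that fails on even rings when $h<0$.
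\end{abstract}

\maketitle

\section{Introduction}\label{S1}
Individual decisions often respond both to a few close contacts and to the behavior of a whole population. Graphical games \cite{KLS} describe the first kind of influence, and a mean field term in the payoffs describes the second. Pure Nash equilibria can be plentiful under each influence alone and yet be excluded from large parts of the phase space when the two act together.

Ramezanpour, Realpe-Gomez and Zecchina \cite{RRZ} found this effect in a random best shot game, whose local equilibria are the maximal independent sets (mIS) of a graph. Their rigorous results on the global interaction are four Remarks. The first three classify equilibria for payoffs in $\{0,1\}$. The main one, Remark (4), concerns uniform random payoffs and has two parts. For positive coupling $h$ it excludes a range of negative magnetizations $m$. For $0<2h(m\pm1/N)<1$ it says that the probability of an equilibrium vanishes as the number $N$ of players grows. The proof of the second part keeps $2hm$ away from $0$ and $1$, and needs many disjoint chains of three players of bounded degree. It goes through the eight configurations of a chain and chooses payoffs that destroy each one, according to which players are locally happy under the given boundary condition.

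In this paper we prove the same result without cases. We write one formula for the responses of all players in a region of odd size. The formula automatically respects the mIS constraints, and multiplying it over the region gives $1=-1$. A single event then excludes equilibria for all boundary conditions, for both signs of $h$, and for all $m$ in a closed part of the window.

Section \ref{S2} discusses earlier work and fixes the notation. Section \ref{S3} contains the parity argument. Section \ref{S4} states the four Remarks and completes the proof of Remark (4). It also adds a fifth statement about the ends of the window, which the argument of Ref.~\cite{RRZ} does not reach. We conclude in section \ref{S5}. Appendix \ref{details} proves the other Remarks and is not needed for the main one.

\section{Related works and definitions}\label{S2}
Daskalakis, Dimakis and Mossel \cite{DDM} excluded pure equilibria of random games on sparse graphs by finding, among many disjoint edges, one whose ends play matching pennies; see also Ref.~\cite{DGS} for trees. This witness is not available here, because the matching player would have to stay inactive when all her neighbors are inactive. Ref.~\cite{RRZ} therefore uses chains of three players. Other local witnesses appear in recent work on games with conformists, rebels and stubborn agents \cite{CSZ,PCZ}.

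We take the use of disjoint regions from Ref.~\cite{DDM} and the chains from Ref.~\cite{RRZ}. On a chain our formula agrees with the payoff choices made there case by case, so what is new is the construction and verification of the obstruction. Parity responses were treated as linear equations modulo two by Papadimitriou and Peng \cite{PP}, who also note that the best shot game on a directed odd cycle has no pure equilibrium. Multiplying sign equations to reach a contradiction is a classical device, familiar from Mermin's form of the Greenberger--Horne--Zeilinger argument \cite{Mermin}.

There are $N\ge2$ players with strategies $\sigma_i=\pm1$ on a simple graph $\mathcal G$, and $\partial i$ is the set of neighbors of $i$. A \emph{chain} is a path on three vertices, not necessarily induced. The largest independent set of $\mathcal G$ has $\rho_{max}N$ vertices. The payoffs are
\begin{equation}
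M_i=M_i^{local}(\sigma_i|\sigma_{\partial i})+h\sigma_i m,\qquad m=\frac1N\sum_j\sigma_j .
\end{equation}
Let $D_i(\sigma_{\partial i})=M_i^{local}(+1|\sigma_{\partial i})-M_i^{local}(-1|\sigma_{\partial i})$. We call these numbers the \emph{entries} of player $i$. We have $\sigma_im=1/N+\sigma_i(m-\sigma_i/N)$, where $m-\sigma_i/N$ depends only on the other players. Hence a profile is a pure Nash equilibrium, or \emph{solution}, exactly when
\begin{equation}\label{nash}
\sigma_i\,[D_i(\sigma_{\partial i})+\theta_i]\ge0\quad\text{for all } i,
\end{equation}
with the fields
\begin{equation}\label{field}
\theta_i=2h(m-\sigma_i/N).
\end{equation}
A solution is \emph{strict} if all the inequalities are strict.

In the \emph{mIS ensemble} the local payoffs are drawn independently and uniformly from $[0,1]$. For each $i$ and $\sigma_{\partial i}$ the two values are then ordered so that $D_i\ge0$ if all neighbors play $-1$, and $D_i\le0$ otherwise. The entries are thus independent, and
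\begin{equation}\label{tail}
\Pr(|D_i(\sigma_{\partial i})|>x)=(1-x)^2,\qquad 0\le x\le1 .
\end{equation}

\section{Local graphical games}\label{S3}
We first ignore Eq.~(\ref{field}) and regard Eq.~(\ref{nash}) as a local game in external fields. Fix $0<\delta\le1/2$ and allow the $\theta_i$ to be any numbers in $[\delta,1-\delta]$.

\subsection{Parity equations}\label{S31}
Let $\Omega$ be a set of an odd number of players, each having a neighbor in $\Omega$. A chain is an example. Assign every member to one of her neighbors in $\Omega$, and let $W_i\subseteq\partial i$ be the possibly empty set of members assigned to $i$. Define
\begin{equation}\label{rule}
f_i(\sigma_{\partial i})=\prod_{j\in W_i}(-\sigma_j),\qquad i\in\Omega .
\end{equation}
Note that $f_i=+1$ when all neighbors play $-1$. Since each member belongs to exactly one $W_i$,
\begin{equation}\label{parity}
\prod_{i\in\Omega}f_i=\prod_{j\in\Omega}(-\sigma_j)=-\prod_{i\in\Omega}\sigma_i .
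\end{equation}
So no profile satisfies $\sigma_i=f_i$ for all $i\in\Omega$.

\subsection{Random payoffs}\label{S32}
Call $\Omega$ \emph{frustrated} if, for every $i\in\Omega$ and every $\sigma_{\partial i}$,
\begin{equation}\label{event}
D_i>-\delta\ \text{ where } f_i=+1,\qquad D_i<-(1-\delta)\ \text{ where } f_i=-1 .
\end{equation}
Then $D_i+\theta_i$ is nonzero and has the sign of $f_i$. Condition (\ref{nash}) would force $\sigma_i=f_i$ throughout $\Omega$, contradicting Eq.~(\ref{parity}).

In the mIS ensemble each requirement in Eq.~(\ref{event}) has probability at least $\delta^2$. The first holds whenever $|D_i|<\delta$, which has probability $2\delta-\delta^2\ge\delta^2$. The second is imposed only where some neighbor plays $+1$. There $D_i\le0$, so it has probability $\delta^2$.

Suppose now that $\mathcal G$ contains $N_\Omega$ vertex-disjoint chains whose players have degree at most $K$. Each chain has at most $3\cdot2^K$ entries, and different chains have different entries. By independence,
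\begin{equation}\label{bound}
\Pr(\text{none of these chains is frustrated})\le\left(1-\delta^{\,6\cdot2^K}\right)^{N_\Omega}.
\end{equation}
Outside this event, no profile satisfies Eq.~(\ref{nash}) for any choice of fields in $[\delta,1-\delta]$.

If all degrees lie between $2$ and $K$, any maximal family of disjoint chains has $N_\Omega\ge N/(3K)$. Indeed, every player is the middle of a chain, and that chain meets the family. So every player is a neighbor of one of the $3N_\Omega$ players in the family.

\section{Global graphical games}\label{S4}
We now restore the fields (\ref{field}). Remarks (1) to (4) are numbered as in Ref.~\cite{RRZ}. An inequality containing $\pm$ is required for both signs.

\subsection{Rigorous results}\label{S41}
In the first three Remarks the graph is arbitrary, the local payoffs lie in $\{0,1\}$ with $D_i\ne0$, and solutions are strict. Player $i$ is \emph{happy} if $\sigma_iD_i=1$ and \emph{unhappy} otherwise. A \emph{local solution} is a profile in which everyone is happy. A profile is \emph{polarized} if $|m|=1$, and \emph{mixed} if it is neither polarized nor a local solution.

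\textbf{Remark (1)}:
For $h\neq0$, a non-polarized local solution is a solution if and only if
\begin{equation}\label{survive}
|m|<\frac1{2|h|}-\frac{\mathrm{sgn}(h)}N .
\end{equation}
Every local solution is a solution when $-\frac1{2(1-1/N)}<h<\frac1{2(1+1/N)}$.

\textbf{Remark (2)}:
For $h>0$, the polarized profiles are solutions for all local payoffs exactly when $h>\frac1{2(1-1/N)}$. For $h>N/2$ there are no other solutions. For even $N$, the profiles with $m=0$ are solutions for all local payoffs exactly when $h<-N/2$. For $h<-N/2$ and any $N$, every solution has $|m|\le1/N$.

\textbf{Remark (3)}:
Let $|h|<N/2$. In a solution every unhappy player has $\sigma_ihm>0$. A mixed solution requires $h<-1/2$ and $\big||m|-\frac1{2|h|}\big|<\frac1N$.

The main result concerns random payoffs and applies to all solutions, strict or not.

\textbf{Remark (4)}:
Take local payoffs from the mIS ensemble.

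(a) On any graph and for any $h>0$, there is no solution with $2\rho_{max}-1<m\le0$.

(b) Suppose that $\mathcal G$ contains $N_\Omega$ disjoint chains of players of degree at most $K$, and let $0<\delta\le1/2$. Then
\begin{equation}\label{main}
\Pr\big(\text{for some $h$ there is a solution with }\delta\le2h(m\pm1/N)\le1-\delta\big)\le\left(1-\delta^{\,6\cdot2^K}\right)^{N_\Omega}.
\end{equation}
In particular, let $K$ and $h$ be fixed, let $N_\Omega\to\infty$, and let $m_N\to m$ with $0<2hm<1$. Then the probability of a solution of magnetization $m_N$ tends to zero. If all degrees lie between $2$ and $K$, it is exponentially small in $N$.

To prove (a), let $h>0$ and $m\le0$. A plus player has $\theta_i<0$, so Eq.~(\ref{nash}) requires $D_i>0$, and she has no plus neighbor. The plus players thus form an independent set, which gives $(1+m)/2\le\rho_{max}$.

For (b), the fields (\ref{field}) of such a solution lie in $[\delta,1-\delta]$, so Eq.~(\ref{main}) follows from Eq.~(\ref{bound}). For the limit, take any positive $\delta<\min(2hm,1-2hm)$. This completes the proof.

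\subsection{The ends of the window}\label{S42}
One may ask for more and let $2hm$ approach $0$ or $1$ as $N$ grows. The probability of the local obstruction then tends to zero, here as in Ref.~\cite{RRZ}, and the answer depends on the graph.

\textbf{Remark (5)}:
Take local payoffs from the mIS ensemble, and fix $h$, $K$ and $\eta>0$. On graphs with degrees between $2$ and $K$ and with $\rho_{max}\le1/2-\eta$, the probability that any solution satisfies $0<2h(m\pm1/N)<1$ tends to zero as $N\to\infty$. On even rings with $h<0$, the lower limit of this probability is at least $e^{-2|h|}$.

For each fixed $K\ge3$ there is an $\eta>0$ such that a uniformly random $K$-regular graph has $\rho_{max}\le1/2-\eta$ with probability tending to one \cite{Bollobas}. Remark (5) therefore covers the random regular graphs studied in Ref.~\cite{RRZ}.

\section{Conclusion}\label{S5}
We reduced the main nonexistence result of Ref.~\cite{RRZ} to two observations about the mIS ensemble in fields between $\delta$ and $1-\delta$. (i) A response rule occurs with positive probability as soon as it answers $+1$ to an all-minus neighborhood. (ii) The parity rules (\ref{rule}) have this property, and they are inconsistent on an odd region. On graphs with degrees between $2$ and a constant, this makes equilibria exponentially unlikely throughout any closed subinterval of $0<2hm<1$. For fixed $h$ the whole window $0<2h(m\pm1/N)<1$ is empty with high probability if, in addition, $\rho_{max}$ stays below a constant smaller than $1/2$. Even rings show that this last hypothesis cannot simply be dropped.

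\appendix

\section{Proofs of Remarks (1) to (3) and (5)}\label{details}
For the first three Remarks put $\ell_i=\sigma_iD_i=\pm1$, $u=2|hm|$ and $c=2h/N$. Call player $i$ \emph{aligned} if $\sigma_ihm>0$ and \emph{opposed} otherwise. The strict form of Eq.~(\ref{nash}) is
\begin{equation}\label{int}
\ell_i+u>c\ \text{ (aligned)},\qquad \ell_i-u>c\ \text{ (opposed)}.
\end{equation}
Every non-polarized profile contains an opposed player.

\textbf{On Remark (1)}:
When all $\ell_i=1$, the inequality $u+c<1$ is sufficient for Eq.~(\ref{int}), and it is necessary if someone is opposed. This inequality is Eq.~(\ref{survive}). It holds for every $m$ if $2|h|+2h/N<1$, which is the stated range of $h$. The entropy formula of Ref.~\cite{RRZ} also follows, since $m$ takes only $N+1$ values. Apart from the two polarized profiles, the entropy density of the surviving local solutions is the maximum of the local entropy density over the range (\ref{survive}), up to $O(\ln N/N)$.

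\textbf{On Remark (2)}:
The worst case in Eq.~(\ref{int}) is $\ell_i=-1$. For a polarized profile with $h>0$ it reads $2h-1>c$, and for $m=0$ it reads $-1>c$. These are the two thresholds. If $h>N/2$, then $c>1$ and no opposed player is satisfied, so solutions are polarized. If $h<-N/2$ and $|m|\ge2/N$, then the majority players are opposed and $u\ge2|c|$. For them $\ell_i-u-c\le1-|c|<0$.

\textbf{On Remark (3)}:
Here $|c|<1$, so an unhappy player in a solution cannot be opposed. A mixed solution thus has an unhappy aligned player as well as an opposed player. These give $u-1>c$ and $1-u>c$, that is $|u-1|<-c$. Hence $h<0$, and division by $2|h|$ gives the interval for $|m|$. Finally, $|m|\le1-2/N$ implies $1<u-c=2|h|(|m|+1/N)<2|h|$.

\textbf{On Remark (5)}:
We may assume $h\ne0$. Choose $0<\delta<1/20$ with
\begin{equation}\label{delta}
\delta\left(7\cdot2^K+\frac1{2|h|}\right)<\eta ,
\end{equation}
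and also with $2\delta\le1-2|h|$ if $|h|<1/2$. Let $N\ge2|h|/\delta$, so that all fields are within $\delta$ of $t=2hm$. In the window we have $0<t<1$, and Remark (4) excludes $2\delta\le t\le1-2\delta$ with probability tending to one.

Suppose $t<2\delta$. Then all fields are below $3\delta$, and $|m|<\delta/|h|$. Let $B$ be the set of players having an entry with $|D_i|<3\delta$. Players belong to $B$ independently, each with probability at most $6\cdot2^K\delta$. Hence $|B|\le7\cdot2^K\delta N$ with probability tending to one. In a solution, a plus player outside $B$ has no plus neighbor, by Eq.~(\ref{nash}). Therefore
\begin{equation}
\frac12-\frac\delta{2|h|}<\frac{1+m}2\le\rho_{max}+\frac{|B|}N\le\frac12-\eta+7\cdot2^K\delta ,
\end{equation}
contrary to Eq.~(\ref{delta}).

Suppose $t>1-2\delta$, which by the choice of $\delta$ requires $|h|\ge1/2$. Write the field on a minus player as $2h(m+1/N)=1-x$, where $0<x<3\delta$. This field is at least $m$: either $h\ge1/2$ and $m>0$, or $h<0$ and $m<0$. So $x\le1-m=2r/N$, where $r$ is the number of minus players, and in particular $r\ge1$. In a given profile the minus players satisfy Eq.~(\ref{nash}) independently, each with probability at most $x^2$. The probability of a solution with this $r$ is thus at most
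\begin{equation}
\binom Nr x^{2r}\le\left(\frac{eNx^2}r\right)^r\le(2ex)^r\le\frac{4er}N\,(6e\delta)^{r-1}.
\end{equation}
Since $6e\delta<1$, the sum over $r\ge1$ is $O(1/N)$. This proves the first assertion.

Finally, take $h<0$ and a ring of large even length $N$. Place $N/2-1$ plus players so that two of the distances between consecutive ones equal $3$ and the others equal $2$. They form a maximal independent set with $m=-2/N$. The fields are $6|h|/N$ on plus players and $2|h|/N$ on minus players, so the profile lies in the window. The plus players always satisfy Eq.~(\ref{nash}). By Eq.~(\ref{tail}), all $N/2+1$ minus players do so with probability $(1-2|h|/N)^{N+2}\to e^{-2|h|}$.

\end{document}
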